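\documentclass[a4paper,11pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Size Classes Formed by Migration in a Many-Group Hierarchical Public-Goods Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A larger group wins more of a contested resource, but has more members to feed. In the hierarchical public-goods (HPG) game, the strength of a group grows as the $\alpha$-th power of its population. Fujimoto, Sagawa and Kaneko found an optimal size in the game of two groups, and left open the size distribution of many groups with migration. We solve this problem for $n$ groups of continuous size, where every pair plays the HPG game at its group Nash equilibrium, each group owns a small uncontested resource, and individuals move toward higher payoffs. Migration reduces to a gradient flow and always comes to rest. For $\alpha>1$, large $n$ and almost every initial state, it sorts the groups into classes of exactly equal size: apart from the $O(n^{1-b})$ smallest groups, with $b>0$, there are only $\Theta(\ln^2 n)$ distinct sizes. For $\alpha>1$ and $n\to\infty$, the number of classes above a small relative size $s$ in every stable distribution lies asymptotically between $\frac{\alpha(\alpha-1)}{2\pi^2}\ln^2 s$ and $\frac{\alpha(2\alpha-1)}{2\pi^2}\ln^2 s$, and both constants are attained by stable distributions. Such a society spends at most the fraction $1/(1+\alpha)$ of the contested resources on arms. This worst case occurs for exactly one distribution, the one in which every group has an optimal size.
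\end{abstract}

\maketitle

\section*{Introduction}

Human and animal societies are divided into groups of very different sizes. Countries, tribes and herds compete with each other for land or food, and numbers help in this competition. What a group wins, however, is shared among its members, who may leave when their share is poor. Thus, the sizes decide the game between groups, while that game decides where individuals choose to live.

Fujimoto, Sagawa and Kaneko\cite{FSK} introduced the hierarchical public-goods (HPG) game to connect these two levels. Two groups collect costs (say, a military tax) from their members. A resource is divided in proportion to the collected cost times the $\alpha$-th power of the population, following Lanchester's law\cite{Lanchester}. They showed that cooperation within the groups produces a wasteful arms race between them, and that the individual payoff in the dominant group is largest at an intermediate size. The sizes were parameters of their game. They closed by proposing an extension to many groups with migration, in order to determine the size distribution.

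In the present paper, we let every pair among $n$ groups play the HPG game at its group Nash equilibrium, and let individuals migrate toward higher payoffs. One might expect all groups to approach one optimal size, or else to spread over a smooth distribution. For $\alpha>1$ and many groups, neither happens. From almost every initial state, the groups gather in size classes, and the classes form a ladder that descends toward zero.

The stable ladder is not unique, but we find laws that all of them obey. For $\alpha>1$ and $n\to\infty$, the number of classes above a small size $s$ is of order $\ln^2 s$, and we determine the best possible lower and upper constants (Theorem 2). The same order holds for large finite $n$, down to sizes that are a negative power of $n$ (Theorem 4). We also find a further dilemma for $\alpha>1$: among the stable distributions, the one in which every group has an optimal size is the poorest (Theorem 3).

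There have been many studies of group size. Equal payoffs under free movement define the ideal free distribution\cite{Fretwell}, and Sibly\cite{Sibly} observed that an optimal size need not be stable. Sizes have been derived from merging and splitting\cite{Gueron} and from conflict between countries\cite{Alesina}. Contests can generate ranks and leagues among individuals\cite{Bonabeau,Artiglio}, and discrete levels of size have been reported in human groups\cite{Zhou}. The closest mathematical work concerns the two-player Tullock contest with exponent above two\cite{Baye}. Ewerhart\cite{Ew15,Ew24} proved that its mixed equilibrium is unique and has countably many bids accumulating at zero. That analytic payoffs force a discrete support is known from this work and from Refs.~\cite{Gyllenberg,Fellner}, and our uniqueness argument is the usual one for stable games\cite{Hofbauer}. Points that cluster like $e^{-c\sqrt{k}}$ are familiar in best rational approximation\cite{Stahl,Trefethen}, which suggested our use of complex analysis. The main new step here is to count the classes of every stable state. These states need not be optimal in any global sense, and are restricted only by equal payoffs and an inequality.

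\section*{Model of the many-group HPG game}

We first recall the game between two groups\cite{FSK}. Groups with populations $N_i$ and $N_j$ pay costs $X_i$ and $X_j$, and divide a resource $M$ in the ratio $X_iN_i^\alpha:X_jN_j^\alpha$, where $\alpha>0$. In the group Nash equilibrium, which is the policy pair (CC), the cost and the net payoff of group $i$ are
\begin{align}
X_i=Mp(1-p),\qquad U_i=Mp^2,\qquad p=p(N_i,N_j):=\frac{N_i^\alpha}{N_i^\alpha+N_j^\alpha}.
\label{two}
\end{align}

Now consider $n\ge2$ groups, whose populations are positive real numbers. Every pair plays this game over a separate resource $M$. In addition, each group owns an uncontested resource $mM$, where $0<m\le1$ is fixed. The individual payoff in group $i$ is then
\begin{align}
u_i=\frac{nM}{N_i}R_i,\qquad R_i:=\frac1n\Big[m+\sum_{j\ne i}p(N_i,N_j)^2\Big].
\end{align}
An individual compares payoffs with a randomly chosen person, and joins that person's group at a rate proportional to the gain, if there is one. This gives
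\begin{align}
\frac{dN_i}{dt}=N_i(u_i-u_{\rm ave}),\qquad u_{\rm ave}:=\frac{\sum_jN_ju_j}{\sum_jN_j}.
\label{mig}
\end{align}

Since $R_i$ depends only on ratios of populations, the population shares under Eq.~\ref{mig} are, up to a change of time, the same as under
\begin{align}
\frac{ds_i}{dt}=R_i(s_1,\dots,s_n)-s_i.
\label{bd}
\end{align}
Eq.~\ref{bd} is also the population dynamics in which births are proportional to payoffs. We measure sizes by $s_i$. At rest, $s_i$ is proportional to $N_i$ and lies in $(0,1)$, and its mean is between $1/4$ and $1/2$ up to $O(1/n)$.

\section*{Migration between groups}

Although the contests are asymmetric, Eq.~\ref{bd} has a potential:
\begin{align}
\frac{ds_i}{dt}=-\frac{s_i^{\alpha+1}}{\alpha}\frac{\partial V}{\partial s_i},\qquad
V=\frac1n\sum_{i<j}\frac1{s_i^\alpha+s_j^\alpha}+\sum_i\Big[\frac{m}{ns_i^\alpha}+\alpha\int_1^{s_i}\frac{dr}{r^\alpha}\Big].
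\label{pot}
\end{align}
We call a rest point of Eq.~\ref{bd} a \emph{stable state} if its Jacobian has no positive eigenvalue. The eigenvalues are real by Eq.~\ref{pot}.

For infinitely many groups, let a probability measure $\mu$ on $(0,\infty)$ be the distribution of sizes. A group of size $s$ receives
\begin{align}
P(s):=\int p(s,r)^2\,\mu(dr),
\end{align}
and each of its members receives $P(s)/s$. We call $\mu$ a \emph{stable distribution} if
\begin{align}
P(s)=s\quad\text{and}\quad P'(s)\le1\qquad\text{for every $s>0$ in the support of $\mu$.}
\label{stable}
\end{align}
The first condition says that all individuals receive the same payoff. The second says that a group does not become more attractive, to first order, by accepting migrants. Both definitions allow marginal stability.

\begin{theorem}
Let $\alpha>0$.

(a) Every solution of Eq.~\ref{mig} or Eq.~\ref{bd} converges. For almost every initial state, the limit, expressed in the sizes $s_i$, is a stable state. If $\alpha\le1/2$, all groups have the same size in every limit.

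(b) For any sequence of stable states with $n\to\infty$, the distributions $\frac1n\sum_i\delta_{s_i}$ have a weakly convergent subsequence, and every such limit is a stable distribution.
\end{theorem}

All proofs are given in Supporting Information.

\section*{Size distribution}

We call an occupied size a \emph{class}, and write $K(s)$ for the number of classes of size at least $s$. Define
\begin{align}
c_-:=\frac{\max\{\alpha(\alpha-1),0\}}{2\pi^2},\qquad c_+:=\frac{\alpha(2\alpha-1)}{2\pi^2}.
\end{align}

\begin{theorem}
Let $\alpha>1/2$.

(a) Every stable distribution consists of classes $\sigma_1>\sigma_2>\cdots$ with no accumulation point other than $0$, and
\begin{align}
c_-\le\liminf_{s\to0}\frac{K(s)}{\ln^2s}\le\limsup_{s\to0}\frac{K(s)}{\ln^2s}\le c_+.
\end{align}

(b) Each of $c_-$ and $c_+$ is the limit of $K(s)/\ln^2s$ for some stable distribution.

(c) If $\alpha>1$, every stable distribution has infinitely many classes, and
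\begin{align}
\lim_{k\to\infty}\frac{\sigma_{k+1}}{\sigma_k}=1,\qquad
\lim_{s\to0}\frac{\mu((0,s])}{s}=\frac{\alpha^2\sin(\pi/\alpha)}{\pi(\alpha-1)}.
\label{env}
\end{align}
\end{theorem}

The infinite ladder is understood as follows. For $\alpha>1$, the payoff won from an equal or larger opponent grows faster than the group's own size. A group that meets only such opponents becomes more attractive with every migrant, and cannot be stable. Hence, every class needs a smaller class below it, against which its returns are saturated. In the analogy of countries, great powers are held at their size by middle powers, and these by smaller countries.

The proof also shows what decides the position between $c_-$ and $c_+$. A group placed at an unoccupied size $s$ attracts migrants if $P(s)>s$. Let $\alpha>1$, and suppose that such sizes fill a limiting fraction $f$ of the logarithmic axis as $s\to0$. Then
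\begin{align}
K(s)\sim\frac{\alpha(\alpha-1)+f\alpha^2}{2\pi^2}\,\ln^2s.
\label{frac}
\end{align}
In contrast, Eq.~\ref{env} is the same for all ladders. Seen coarsely, small sizes are distributed uniformly, with a density fixed by $\alpha$.

\section*{Dilemma of optimal size}

We now return to the optimal size of Ref.~\cite{FSK}. With many groups, the best size depends on the sizes of all the others. We call a stable distribution \emph{size-optimal} if $P(s)\le s$ for all $s>0$. Then every group maximizes the individual payoff over all sizes, so that nobody gains by founding a group of another size.

By Eq.~\ref{two}, the fraction of the contested resources spent on arms is
\begin{align}
W:=\iint2p(s,r)\big(1-p(s,r)\big)\,\mu(ds)\mu(dr).
\end{align}
For given total resources and population, the common individual payoff is proportional to $1-W$.

\begin{theorem}
Let $\alpha>1$. There is exactly one size-optimal distribution, and it has $K(s)\sim c_-\ln^2s$. Every stable distribution satisfies
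\begin{align}
W\le\frac1{1+\alpha},
\end{align}
with equality if and only if it is the size-optimal one.
\end{theorem}

Groups of equal size have $W=1/2$, so every stable ladder eases the arms race. The freedom to found groups of the best size, however, selects the stable ladder in which every individual is worst off. Other stable ladders exist by Theorem 2(b). Thus, the conflict between the benefit of a group and that of the whole society appears again in the choice of size.

\section*{Dependence on $n$}

Theorem 2 alone would allow the sizes of finitely many groups to be close to the classes, yet all different. In fact, they coincide exactly. Put $B:=\max\{4,1/m\}$.

\begin{theorem}
Let $\alpha>1/2$. There are $b,C,n_0>0$, depending only on $\alpha$ and $m$, such that every stable state of $n\ge n_0$ groups satisfies
\begin{align}
K(s)\le C\ln^2s\qquad\text{for } n^{-b}\le s\le1/B.
\end{align}
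If $\alpha>1$, it also satisfies $K(s)\ge C^{-1}\ln^2s$ in this range. At most $Bn^{1-b}$ groups are smaller than $n^{-b}$.
\end{theorem}

Combining this with Theorem 1, we see that for $\alpha>1$ and almost every initial state, all but a vanishing fraction of the groups end in $\Theta(\ln^2n)$ classes.

\section*{Dependence on $\alpha$}

The two constants vanish at two different thresholds, as summarized in Table~\ref{tab}. For $\alpha\le1/2$, the function $P(s)/s$ is strictly decreasing, so only one size can be occupied. The distribution with one size is $\delta_{1/4}$. It has $P'(1/4)=\alpha$, and is therefore stable exactly for $\alpha\le1$.

\begin{table}[h]
\caption{Stable distributions of infinitely many groups.}
\label{tab}
\begin{tabular}{ccc}
\hline
range of $\alpha$ & equal sizes & infinite ladder\\
\hline\hline
$\alpha\le1/2$ & stable & impossible\\
$1/2<\alpha\le1$ & stable & possible\\
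$\alpha>1$ & unstable & necessary\\
\hline
\end{tabular}
\end{table}

The threshold $1/2$ already appears with two groups, where it decides whether members of the larger group are better off under (CC)\cite{FSK}. For $\alpha=2$, corresponding to a battle in an open field, we have $c_-=1/\pi^2$, $c_+=3/\pi^2$ and $W\le1/3$.

\section*{Discussion}

We have determined the structure of the size distributions that are stable under migration in the pairwise many-group HPG game. For $\alpha>1$, identical groups with identical rules separate into a hierarchy of sizes. Discrete levels therefore need no preferred sizes or cognitive limits as an input. The model does not, however, give the constant ratio between levels reported in Ref.~\cite{Zhou}, since the ratio tends to one down the ladder.

Some questions remain within the model. We have not determined which ladder a given initial state selects. In particular, the constants $c_\pm$ are sharp among stable distributions, but we have not shown that the two extreme distributions are limits of stable states with finite $n$. Theorem 4 also does not count the classes of the smallest $O(n^{1-b})$ groups.

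We assumed that all groups follow the policy C. In Ref.~\cite{FSK}, a small group switches to defection when the ratio of sizes exceeds a threshold, which diverges with the population. This excessive response, as well as integer populations, should modify the bottom of the ladder. We also assumed that all pairs contest equal resources. The potential in Eq.~\ref{pot} persists with any symmetric nonnegative weights on the pairs, so migration comes to rest on any map of rivalries. How much of the ladder survives on such a map is open.

\begin{thebibliography}{99}
\bibitem{FSK} Y. Fujimoto, T. Sagawa, and K. Kaneko, Hierarchical prisoner's dilemma in hierarchical public-goods game, arXiv:1609.05896 (2016).
\bibitem{Lanchester} F. W. Lanchester, \emph{Aircraft in Warfare} (Constable, 1916).
\bibitem{Fretwell} S. D. Fretwell and H. L. Lucas, Acta Biotheor. {\bf 19}, 16 (1969).
\bibitem{Sibly} R. M. Sibly, Anim. Behav. {\bf 31}, 947 (1983).
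\bibitem{Gueron} S. Gueron and S. A. Levin, Math. Biosci. {\bf 128}, 243 (1995).
\bibitem{Alesina} A. Alesina and E. Spolaore, J. Public Econ. {\bf 89}, 1333 (2005).
\bibitem{Bonabeau} E. Bonabeau, G. Theraulaz, and J.-L. Deneubourg, Physica A {\bf 217}, 373 (1995).
\bibitem{Artiglio} G. Artiglio, A. Youkhana, and J. Nishimura, arXiv:2209.00143 (2022).
\bibitem{Zhou} W.-X. Zhou, D. Sornette, R. A. Hill, and R. I. M. Dunbar, Proc. R. Soc. B {\bf 272}, 439 (2005).
\bibitem{Baye} M. R. Baye, D. Kovenock, and C. G. de Vries, Public Choice {\bf 81}, 363 (1994).
\bibitem{Ew15} C. Ewerhart, Econ. Theory {\bf 60}, 59 (2015).
\bibitem{Ew24} C. Ewerhart, On the uniqueness of the mixed equilibrium in the Tullock contest, Working Paper 457, Department of Economics, University of Zurich (2024).
\bibitem{Gyllenberg} M. Gyllenberg and G. Mesz\'ena, J. Math. Biol. {\bf 50}, 133 (2005).
\bibitem{Fellner} K. Fellner and G. Raoul, Math. Models Methods Appl. Sci. {\bf 20}, 2267 (2010).
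\bibitem{Hofbauer} J. Hofbauer and W. H. Sandholm, J. Econ. Theory {\bf 144}, 1665 (2009).
\bibitem{Stahl} H. Stahl, Acta Math. {\bf 190}, 241 (2003).
\bibitem{Trefethen} L. N. Trefethen, Y. Nakatsukasa, and J. A. C. Weideman, Numer. Math. {\bf 147}, 227 (2021).
\bibitem{Absil} P.-A. Absil, R. Mahony, and B. Andrews, SIAM J. Optim. {\bf 16}, 531 (2005).
\bibitem{Panageas} I. Panageas and G. Piliouras, Gradient descent only converges to minimizers: non-isolated critical points and invariant regions, Proc. ITCS (2017).
\bibitem{Shub} M. Shub, \emph{Global Stability of Dynamical Systems} (Springer, 1987).
\bibitem{Titchmarsh} E. C. Titchmarsh, \emph{The Theory of Functions}, 2nd ed. (Oxford, 1939).
\bibitem{Glicksberg} I. L. Glicksberg, Proc. Amer. Math. Soc. {\bf 3}, 170 (1952).
\bibitem{Levin} B. Ya. Levin, \emph{Lectures on Entire Functions} (AMS, 1996).
\end{thebibliography}

\newpage
\setcounter{equation}{0}
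\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\LARGE\bf Supporting Information}
\end{center}

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $m$, and may change from line to line. We often use
\begin{align}
s\,\partial_s\,p(s,r)^2=2\alpha p^2(1-p).
\label{der}
\end{align}

\section{Migration between groups}

\begin{proof}[Proof of Theorem 1(a)]
Since $m/n<R_i<1$, every forward solution of Eq.~\ref{bd} stays in a compact subset of $(0,\infty)^n$. The shares $q_i=s_i/\sum_js_j$ satisfy
\[
\frac{dq_i}{dt}=\frac{1}{\sum_js_j}\Big(R_i(q)-q_i\sum_jR_j(q)\Big).
\]
The shares under Eq.~\ref{mig} satisfy the same equation with the constant prefactor $nM/\sum_jN_j$. It is thus enough to treat Eq.~\ref{bd}.

Differentiation gives $\partial V/\partial s_i=-\alpha s_i^{-\alpha-1}(R_i-s_i)$, which is Eq.~\ref{pot}. In the coordinates $\sqrt\alpha\int_1^{s_i}r^{-(\alpha+1)/2}dr$, this is the Euclidean gradient flow of a real analytic function. By \L{}ojasiewicz's theorem, an orbit of such a flow that has an accumulation point converges to it\cite{Absil}.

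Unstable limits are excluded by a standard argument\cite{Panageas}. By the center-stable manifold theorem\cite{Shub}, a rest point with a positive eigenvalue has a neighborhood such that the points whose forward orbits stay there lie in a submanifold of dimension less than $n$. Countably many of these neighborhoods cover all such rest points. The time-one map is a local diffeomorphism, so the initial states attracted to them form a null set. This set is a cone, because the limit $s=R(q)$ depends only on the initial shares. Hence it is also null at fixed total population.

Finally, let $\alpha\le1/2$ and $s_i>s_j$. By Eq.~\ref{der}, $p(s,r)^2/s$ is strictly decreasing in $s$, as is $m/s$. Also $p(s_i,s_j)^2/s_i\le p(s_j,s_i)^2/s_j$, because $s_i^{2\alpha-1}\le s_j^{2\alpha-1}$. Thus $R_i/s_i<R_j/s_j$, which is impossible at rest.
\end{proof}

We record three properties of a stable state. Let $\mu=\frac1n\sum_i\delta_{s_i}$ and $F(s):=P(s)+(m-\frac14)/n$, so that $R_i=F(s_i)$. The Hessian of $V$ is positive semidefinite, and its diagonal gives $\partial R_i/\partial s_i\le1$. Therefore
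\begin{align}
F(s_i)=s_i,\qquad F'(s_i)\le1+\frac{\alpha}{4ns_i}.
\label{all}
\end{align}
If $s_i=s_j$ with $i\ne j$, the difference $e_i-e_j$ of the coordinate vectors is an eigenvector of the Jacobian with eigenvalue $F'(s_i)-1$. Hence
\begin{align}
F'(s_i)\le1\quad\text{if at least two groups have the size $s_i$.}
\label{shared}
\end{align}
If $k$ groups have size at most $s_i$, then $ns_i\ge m+(k-1)/4\ge k/B$. Hence
\begin{align}
\mu((0,s])\le Bs\quad\text{for all } s>0.
\label{tight}
\end{align}
A stable distribution also satisfies Eq.~\ref{tight}, since $r=P(r)\ge\mu((0,r])/4$ at the largest support point $r\le s$. In both cases, the largest size lies in $[1/B,1)$.

\begin{proof}[Proof of Theorem 1(b)]
Probability measures on $(0,1]$ that satisfy Eq.~\ref{tight} form a weakly compact set. Along a convergent sequence, $P$ and $P'$ converge locally uniformly on $(0,\infty)$, and each support point of the limit is a limit of support points. Eq.~\ref{all} then gives Eq.~\ref{stable}.
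\end{proof}

\section{Counting of classes}

From now on $\alpha>1/2$. Put $\gamma:=1/\alpha\in(0,2)$ and $\beta:=1-\gamma\in(-1,1)$. We call a positive measure $\mu=\sum_k\mu_k\delta_{\sigma_k}$ \emph{admissible} if its mass is at most one, its atoms $1>\sigma_1>\sigma_2>\cdots$ have no accumulation point other than $0$, and Eq.~\ref{tight} holds.

We use the variable $z=x+iy$, with $s=e^{-\gamma z}$. Small sizes correspond to large $x$, and the classes are at $x_k=-\alpha\ln\sigma_k>0$. Define
\[
g(z):=1-\frac{P(s)}s=1-\int\kappa(z-t)\,\nu(dt),\qquad
\kappa(z):=\frac{e^{\gamma z}}{(1+e^z)^2},\qquad
\nu:=\sum_k\frac{\mu_k}{\sigma_k}\delta_{x_k}.
\]
By Eq.~\ref{tight}, $\nu([x,x+1])\le C$ for all $x$, and $\kappa$ decays exponentially at both ends. Thus $g$ is meromorphic, and its poles in the strip $|y|\le\pi$ are the double poles $x_k\pm i\pi$. The inequality $|1+re^{iy}|\ge(1+r)\cos(y/2)$, for $r\ge0$, gives the first of the bounds
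\begin{align}
|g(x+iy)|\le\frac C{\cos^2(y/2)}\quad(|y|<\pi),\qquad
|g(x+iy)-1|\le Ce^{\gamma x}\quad(x\le-1).
\label{bound}
\end{align}
The second holds because $x_k>0$ and $\sum_k\mu_k\le1$.

The key property is that the phase of $g$ is controlled on the edge of the strip:
\begin{align}
g(x+i\pi)=1+e^{-i\pi\beta}Q(x),\qquad
Q(x):=\int\frac{e^{\gamma(x-t)}}{(1-e^{x-t})^2}\,\nu(dt)\ \ge\ 1-g(x)\ \ge0.
\label{edge}
\end{align}
In particular, $|g(x\pm i\pi)|\ge\cos(\pi\beta/2)>0$. Write the principal argument of $g(x+i\pi)$ as $-\pi\vartheta(x)$. Then $\vartheta$ is a continuous monotone function of $Q$, going from $0$ at $Q=0$ to $\beta$ at $Q=\infty$.

Let $A(x)$ be the number of classes with $x_k<x$. Let $Z(x)$ be the number of zeros of $g$ in the strip with real part less than $x$, counted with multiplicity. Both are finite. Finally, put
\[
v:=\ln|g|,\qquad h(x):=-\frac1{2\pi}\int_{-\pi}^{\pi}v(x+iy)\,dy.
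\]
The first bound in Eq.~\ref{bound} has an integrable logarithm, so
\begin{align}
\int_{-\pi}^\pi|v(x+iy)|\,dy\le2\pi h(x)+C,\qquad\text{and in particular}\quad h\ge-C.
\label{L1}
\end{align}

The first counting formula is a form of Littlewood's lemma\cite{Titchmarsh}.

\begin{lemma}
For an admissible measure, $\displaystyle h(x)=\int_{-\infty}^x(\vartheta+2A-Z)\,dt$.
\end{lemma}

\begin{proof}
Suppose that $x$ is not the real part of a zero or pole. Apply the argument principle to the part of the strip to the left of $x$, with small indentations that exclude the poles. The far left contributes nothing, by Eq.~\ref{bound}.

On the vertical side, the argument increases by $-2\pi h'(x)$, by the Cauchy--Riemann equations. On the upper edge, run from right to left, the straight parts contribute $\pi\vartheta(x)$ by Eq.~\ref{edge}, and each half circle below a double pole contributes $2\pi$. The lower edge contributes the same by symmetry. Hence
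\[
2\pi Z=-2\pi h'+2(\pi\vartheta+2\pi A).
\]
Since the singularities of $v$ are logarithmic, $h$ is continuous. It tends to $0$ at $-\infty$, and the formula follows by integration.
\end{proof}

The second formula shows that $h$ measures the density of zeros.

\begin{lemma}
Let $\mu$ be admissible. In (a) and (b), assume $x\ge2$ and $h\le C_1x$ on $[-1,x+1]$, and let $C$ depend also on $C_1$.

(a) $Z(x+1)\ge\frac2{\pi^2}\int_0^xh-Cx$.

(b) If all zeros in the strip are real, then $Z(x)\le\frac2{\pi^2}\int_0^xh+Cx\ln x$.

(c) There is a constant $D$ such that, if $h$ is $2$-Lipschitz, then $Z(x+D)-Z(x-D)\ge h(x)-C$ for all $x$.
\end{lemma}

\begin{proof}
In the open strip, $\Delta v=2\pi\sum_\zeta\delta_\zeta$, where $\zeta$ runs over the zeros. Let $\phi\ge0$ be smooth with compact support, and let $0<a<\pi$. Green's identity with the function $\phi(x)(a^2-y^2)/2$ on $|y|\le a$ gives
\begin{align}
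\pi\sum_{|{\rm Im}\,\zeta|<a}\big(a^2-({\rm Im}\,\zeta)^2\big)\phi({\rm Re}\,\zeta)
=\int\phi''G_a\,dt+\int\phi(t)\Big[2a\,v(t+ia)-\int_{-a}^av(t+iy)\,dy\Big]dt,
\label{green}
\end{align}
where $G_a(t):=\frac12\int_{-a}^a(a^2-y^2)v(t+iy)\,dy$. Both sides are continuous in $a$, since all singularities are logarithmic. Hence the identity also holds at $a=\pi$. By Eq.~\ref{L1}, $|G_a|\le\pi^3h+C$.

For $a=\pi$, the bracket is at least $2\pi h-C$, by Eq.~\ref{edge}. For $a=\pi-1/x$, it is at most $2\pi h+C\ln x$, by Eqs.~\ref{bound} and \ref{L1}.

For (a) and (b), take $0\le\phi\le1$ equal to one on $[0,x]$, supported in $(-1,x+1)$, with $|\phi''|\le C$. The term with $\phi''$ is $O(x)$. For $a=\pi$, the left side is at most $\pi^3Z(x+1)$, which gives (a). Real zeros are positive, since $P<1$. Thus, in (b) the left side is at least $\pi a^2Z(x)$, and we take $a=\pi-1/x$.

For (c), take $a=\pi$ and $\phi(t)=\psi((t-x)/D)$, where $0\le\psi\le1$ is a fixed smooth function supported in $(-1,1)$ with integral one. The right side is at least $(2\pi D-C/D)h(x)-C_D$, where $C_D$ depends also on $D$. Fix $D$ so large that $2\pi D-C/D\ge\pi^3$, and use $h\ge-C$.
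\end{proof}

Stability enters through the following count of signs.

\begin{lemma}
Let $f$ be real analytic on $\mathbb R$ or on $(-\infty,L]$, and positive near $-\infty$. Let $A(x)$ count the points below $x$ in some set of distinct zeros at which $f'\le0$. Let $Z(x)$ be the number of real zeros below $x$, with multiplicity, plus an even-valued nondecreasing function that vanishes near $-\infty$. Let $\chi$ be the indicator of $\{f<0\}$. Then, away from the jumps,
\[
2A-Z=\chi-2J,
\]
where $J$ is a nondecreasing function with values in $\{0,1,2,\dots\}$. If $J\equiv0$, then $\chi$ can rise only at a simple zero counted by $A$.
\end{lemma}

\begin{proof}
The function $2A-Z-\chi$ vanishes near $-\infty$. We show that all its jumps are even and nonpositive. This is clear for the added function in $Z$.

At a zero of multiplicity $r$, the jump $[\chi]$ is $0$ for even $r$ and $\pm1$ for odd $r$. If the zero is not counted by $A$, it contributes $-r-[\chi]\le0$. If it is counted, it contributes $2-r-[\chi]$. This is nonpositive for $r\ge2$. For $r=1$, we have $f'<0$, so $[\chi]=1$ and the contribution is zero. All these numbers are even. When $[\chi]=1$, only the last case contributes zero.
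\end{proof}

\begin{lemma}
Let $\alpha>1$. A stable distribution satisfies $P(s)\ge cs$ on $(0,1]$. For large $n$, a stable state satisfies the same bound on $[2/(\beta n),1]$.
\end{lemma}

\begin{proof}
For a distribution, read $1/n$ as $0$. Let $r\ge2/(\beta n)$ be an occupied size. The payoff of a group of size $r$ equals $r$, and its derivative in the group's own size is at most one. By Eq.~\ref{der}, an opponent of size at least $r$ has $r\partial_rp^2\ge\alpha p^2$. These opponents therefore contribute at most $r/\alpha$ to the payoff. Hence
\[
\mu((0,r))\ge\beta r-1/n\ge\beta r/2.
\]
By Eq.~\ref{tight}, there is an occupied size in $[\beta r/(2B),r)$. Since the largest size is at least $1/B$, every $s$ in the stated range is within a bounded factor of an occupied size $r\ge\min\{s,1/B\}$. There $P(r)\ge r-1/n\ge r/2$. The claim follows from $0\le d\ln P/d\ln s\le2\alpha$.
\end{proof}

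\section{Size distribution}

\begin{proof}[Proof of Theorem 2(a), (c) and Eq.~\ref{frac}]
Let $\mu$ be a stable distribution. The function $P(s)-s$ is analytic on $(0,\infty)$ and negative for $s\ge1$. Its zeros are thus isolated, and $\mu$ is admissible.

First, we locate all zeros of $g$. At a class, $g(x_k)=0$ and $g'(x_k)=\gamma(P'(\sigma_k)-1)\le0$. Nonreal zeros come in conjugate pairs. Lemmas 1 and 3 therefore give $h'=\vartheta+\chi-2J$, where $\chi$ is the indicator of $\{P(s)>s\}$. If $J\ge1$ somewhere, then $h'\le\max\{\beta,0\}-1<0$ from there on, which contradicts $h\ge-C$. Hence $J\equiv0$. A nonreal pair would increase $J$, so all zeros in the strip are real, and almost everywhere
\begin{align}
Z=2A-\chi,\qquad h'=\vartheta+\chi.
\label{slope}
\end{align}
In particular, $h$ is $2$-Lipschitz. Lemma 2(a) and (b) give
\begin{align}
A(x)=\frac1{\pi^2}\int_0^xh(t)\,dt+O(x\ln x).
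\label{count}
\end{align}

Second, we show that for any sequence $t_j$ with $h(t_j)\to\infty$,
\begin{align}
\nu(\cdot+t_j)\to\frac{dt}{\Gamma(\gamma)\Gamma(2-\gamma)}\ \text{ vaguely},\qquad\vartheta(t_j)\to\beta.
\label{flat}
\end{align}
The shifted measures are uniformly bounded on unit intervals. Let $\nu_\infty$ be the vague limit of a subsequence. Along it, $g(\cdot+t_j)\to1-\kappa*\nu_\infty$ locally uniformly in the open strip. By Lemma 2(c), the number of zeros of $g(\cdot+t_j)$ in $[-D,D]$ tends to infinity. Hurwitz's theorem then forces $\kappa*\nu_\infty\equiv1$. Now $\kappa$ is a Schwartz function, and
\[
\int\kappa(t)e^{-i\xi t}dt=\Gamma(\gamma-i\xi)\Gamma(2-\gamma+i\xi)
\]
never vanishes. Taking Fourier transforms of tempered distributions identifies $\nu_\infty$ as in Eq.~\ref{flat}. The kernel defining $Q$ is positive and is not integrable at the origin. Hence $Q(t_j)\to\infty$, and $\vartheta(t_j)\to\beta$.

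Third, we prove the upper bound. By Eq.~\ref{flat}, for each $\epsilon>0$ there is $H$ such that $\vartheta\le\beta+\epsilon$ wherever $h\ge H$. Eq.~\ref{slope} then gives $h(x)\le(1+\beta+\epsilon)x+O(1)$. For $x=\alpha\ln(1/s)$, we have $|K(s)-A(x)|\le1$. Eq.~\ref{count} yields
\[
\limsup_{s\to0}\frac{K(s)}{\ln^2s}\le\frac{(1+\beta)\alpha^2}{2\pi^2}=c_+.
\]

Last, let $\alpha>1$, since otherwise the lower bound is trivial. By Lemma 4 and Eq.~\ref{edge}, $Q\ge c$ and hence $\vartheta\ge c$ for $x\ge0$. Thus $h(x)\to\infty$, and Eq.~\ref{flat} holds along every sequence $t_j\to\infty$. Eq.~\ref{slope} becomes
\[
h(x)=\beta x+\int_0^x\chi\,dt+o(x).
\]
Together with Eq.~\ref{count}, this gives Eq.~\ref{frac} and the lower bound $\beta\alpha^2/(2\pi^2)=c_-$. Eq.~\ref{flat} also implies that there are infinitely many classes, that $x_{k+1}-x_k\to0$, and that
\[
\frac{\mu((0,s])}s=\int_{[x,\infty)}e^{-\gamma(t-x)}\nu(dt)\to\frac1{\gamma\Gamma(\gamma)\Gamma(2-\gamma)}=\frac{\sin\pi\gamma}{\pi\gamma(1-\gamma)}.
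\]
This is Eq.~\ref{env}.
\end{proof}

\begin{proof}[Proof of Theorem 2(b)]
We use the following consequence of Glicksberg's fixed point theorem\cite{Glicksberg}. For any continuous function $\Pi$ on $[\epsilon,1]^2$, there is a probability measure $\mu$ supported on the maximizers of $s\mapsto\int\Pi(s,r)\mu(dr)$. Let $0<\epsilon<1/2$.

First, consider $c_-$. For $\alpha\le1$, the distribution $\delta_{1/4}$ attains it. For $\alpha>1$, take $\Pi=p(s,r)^2-s$, and let $\lambda$ be the maximum of $P(s)-s$ on $[\epsilon,1]$. Testing $s=\epsilon$ gives $\lambda\ge-\epsilon$. The smallest support point $r$ is less than one, since $\mu=\delta_1$ would give $\lambda=-3/4$. Hence $P'(r)\le1$. By Eq.~\ref{der}, $\alpha P(r)\le rP'(r)\le r$, so $\lambda\le0$.

Thus $P(s)\le s$ on $[\epsilon,1]$, which implies Eq.~\ref{tight}. Let $\epsilon\to0$ and pass to a limit as in the proof of Theorem 1(b). The limit satisfies $P(s)\le s$ for all $s>0$, with equality on its support. It is therefore stable and size-optimal. Eq.~\ref{frac} with $f=0$ gives $c_-$.

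Second, consider $c_+$. Take $\Pi=-p(s,r)^2/s$, and let $\lambda$ be the minimum of $P(s)/s$ on $[\epsilon,1]$. Testing $s=1$ gives $\lambda\le1$, and evaluating at the largest support point gives $\lambda\ge1/4$. On the support, $P(s)=\lambda s\le s$, which again implies Eq.~\ref{tight}. In a limit $\epsilon\to0$, we obtain $P(s)\ge\lambda s$ on $(0,1]$, with equality on the support. Taking the left derivative gives $P'\le\lambda$ on the support.

Multiplying all sizes by $\lambda$ now produces a stable distribution with $P(s)\ge s$ on $(0,\lambda]$. For it, $\chi=1$ at almost every large $x$, and there $h'\ge1+\min\{\beta,0\}>0$. Hence $h\to\infty$, $\vartheta\to\beta$ and $h(x)\sim(1+\beta)x$. Eq.~\ref{count} gives $c_+$.
\end{proof}

\section{Dilemma of optimal size}

\begin{proof}[Proof of Theorem 3]
Existence and the number of classes were shown above. Let $\mu$ and $\mu'$ be size-optimal, with payoffs $P_\mu$ and $P_{\mu'}$, and put $\rho=\mu-\mu'$. Then $\int(P_\mu-s)\,d\rho\ge0$ and $\int(P_{\mu'}-s)\,d\rho\le0$. The symmetric part of $p^2$ is $\frac12-p(1-p)$, and $\rho$ has total mass zero. Subtraction gives
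\[
0\le\iint p^2\,d\rho\,d\rho=-\iint p(1-p)\,d\rho\,d\rho.
\]
In the variable $x$, the kernel $p(1-p)$ is $1/(4\cosh^2\frac{x-x'}2)$. Its Fourier transform is $\pi\xi/\sinh\pi\xi>0$. Hence $\rho=0$.

For any stable distribution, symmetrization and Eq.~\ref{der} give
\[
\int s\,d\mu=\int P\,d\mu=\frac{1-W}2,\qquad
\int sP'\,d\mu=\iint2\alpha p^2(1-p)\,d\mu\,d\mu=\frac{\alpha W}2.
\]
Since $P'\le1$ on the support, $\alpha W\le1-W$. Equality holds if and only if $P'=1$ at every class. This is the case for the size-optimal distribution.

Conversely, suppose that $P'=1$ at every class. Then no class is a simple zero of $g$. Since $J\equiv0$, the last statement of Lemma 3 shows that $\chi$ never rises. Hence $P(s)\le s$ everywhere, and the distribution is size-optimal.
\end{proof}

\section{Dependence on $n$}

For finite $n$, a class that consists of a single group may have $F'>1$, so Lemma 3 does not apply directly. We remove such groups, and show that the zeros hardly move on average. We need a standard estimate of the minimum modulus.

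\begin{lemma}
Let $\Omega=(-1,3)\times(-2,2)$ and $\Omega_0=[0,2]\times[-1,1]$. Suppose that $f$ is holomorphic with $|f|\le C_1$ in $\Omega$, and that $\max_{\Omega_0}|f|\ge e^{-H}$ with $H\ge1$. Then $f$ has at most $CH$ zeros in $\Omega_0$. Moreover, $|f|\ge e^{-CH}$ on $\Omega_0$ outside discs whose diameters sum to at most $1/10$. Here $C$ depends only on $C_1$.
\end{lemma}

\begin{proof}
Fix a rectangle $\Omega_1$ strictly between $\Omega_0$ and $\Omega$. Jensen's formula, after a conformal map of $\Omega$ to a disc, bounds the number $d$ of zeros in $\Omega_1$ by $CH$. Let $q$ be the monic polynomial with these zeros. By the maximum principle on a larger rectangle, $|f/q|\le e^{CH}$ in $\Omega_1$. Also $|f/q|\ge e^{-CH}$ at one point of $\Omega_0$. Since $f/q$ has no zeros in $\Omega_1$, Harnack's inequality gives $|f/q|\ge e^{-CH}$ on all of $\Omega_0$. Finally, Cartan's lemma\cite{Levin} states that $|q|\ge(\eta/e)^d$ outside discs whose radii sum to at most $2\eta$. Take $\eta=1/40$.
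\end{proof}

\begin{proof}[Proof of Theorem 4]
The last statement is Eq.~\ref{tight}. For the others, put $L=\epsilon\ln n$, where $\epsilon\le1/10$ is a small constant fixed below, and let $n$ be large. Write $f(z):=1-F(s)/s$. By Eq.~\ref{all}, every class is a real zero of $f$.

\emph{Step 1: removal of single groups.}
As a function of $w=s^\alpha$, the difference $s-F(s)$ is holomorphic and bounded by $C$ in the disc $|w-3^\alpha|<3^\alpha$, because $|p|\le1$ for ${\rm Re}\,w>0$. At the center it is at least one. Jensen's formula gives $\sum_k\sigma_k^\alpha\le C$. Hence at most $Ce^L$ classes have $x_k\le L$.

Delete from the empirical distribution those classes with $x_k\le L$ that consist of one group. The remaining measure is admissible. From now on, $g,h,\vartheta,A$ and $Z$ refer to this measure. We have
\begin{align}
|f-g|\le Ce^{(1+\gamma)L}/n\le n^{-1/2}\qquad(x\le L,\ |y|\le1).
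\label{close}
\end{align}
By Eq.~\ref{shared}, every class counted by $A$ up to $L$ is a zero of $f$ with $f'\le0$.

\emph{Step 2: a chain of rectangles.}
Call $x$ \emph{good} if $|g(x+iy)|\ge n^{-1/4}$ for all $|y|\le1$. By Eq.~\ref{bound}, there is a fixed negative integer $j_0$ such that $|g-1|\le1/2$ for $x\le j_0$. Starting from $\xi_{j_0}=j_0$, we construct good points $\xi_j\in[j,j+\frac12]$, for all integers $j_0\le j\le L-1$, such that
\begin{align}
h(\xi_j)\le2\xi_j+C.
\label{ind}
\end{align}

Suppose that $\xi_j$ is constructed and $j+1\le L-1$. By Eqs.~\ref{L1} and \ref{ind},
\[
\max_{|y|\le1}|g(\xi_j+iy)|\ge e^{-C(1+|j|)}.
\]
Apply Lemma 5 to $g(\cdot+j)$. It gives $|g|\ge e^{-CL}$ outside the exceptional discs, with $C$ independent of $\epsilon$. We fix $\epsilon$ so that $e^{-CL}\ge n^{-1/4}$. Then all of $[j,j+2]$ is good except for a set of length at most $1/10$, and we choose a good $\xi_{j+1}\in[j+1,j+\frac32]$. We also choose $y_j\in(\frac12,1)$ such that the lines $y=\pm y_j$ miss the discs. The rectangle
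\[
T_j:=(\xi_j,\xi_{j+1})\times(-y_j,y_j)
\]
contains at most $C(1+|j|)$ zeros of $g$.

Let $x\in(\xi_j,\xi_{j+1}]$ be good, and let $T$ be the part of $T_j$ to the left of $x$. By Eq.~\ref{close}, $|f/g-1|\le n^{-1/4}$ on $\partial T$. By Rouch\'e's theorem, $f$ and $g$ have equally many zeros in $T$. The sums of these zeros differ by
\begin{align}
\frac1{2\pi i}\oint_{\partial T}z\,d\ln\frac fg=-\frac1{2\pi i}\oint_{\partial T}\ln\frac fg\,dz=O(n^{-1/4}).
\label{sum}
\end{align}

Define $Z^*$ in the same way as $Z$, but with the zeros of $g$ in $T_{j_0},\dots,T_j$ replaced by those of $f$. For every good $x\le\xi_{j+1}$, Rouch\'e's theorem and Eq.~\ref{sum} give
\[
Z^*(x)=Z(x),\qquad\int_{-\infty}^x(Z^*-Z)\,dt=O(Ln^{-1/4}).
\]
Up to $\xi_{j+1}$, the real points counted by $Z^*$ are exactly the real zeros of $f$, and the other points come in conjugate pairs. Lemma 3 applies to $f$. It gives $2A-Z^*=\chi-2J$, where $\chi$ is the indicator of $\{f<0\}$ and $J\ge0$ is nondecreasing. By Lemma 1,
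\begin{align}
h(x)=\int_{-\infty}^x(\vartheta+\chi-2J)\,dt+O(Ln^{-1/4})\qquad\text{for good } x\le\xi_{j+1}.
\label{approx}
\end{align}
The integral up to $j_0$ is bounded, the integrand is at most two, and the error is at most one for large $n$. This proves Eq.~\ref{ind} for $j+1$, with a constant independent of $j$, and completes the construction.

\emph{Step 3: upper bound.}
Every class with $x_k\le L-2$ is a zero of $f$ in some $T_j$, and $T_j$ contains at most $C(1+|j|)$ such zeros. Thus $K(s)\le C(1+x)^2$ for $0\le x=\alpha\ln(1/s)\le L-2$.

\emph{Step 4: lower bound.}
Let $\alpha>1$. If $J\ge1$ at a good point $x$, the integrand in Eq.~\ref{approx} is at most $\beta-1=-\gamma$ beyond $x$. Evaluating $h$ at the last $\xi_j$ gives
\[
-C\le2x+C-\gamma(L-2-x).
\]
Hence $J=0$ for $x\le\gamma L/4$ when $n$ is large. At good points of this range, $2A\ge Z^*=Z$.

By Lemma 4 and Eq.~\ref{close}, $1-g\ge c$ on $[0,L]$, so $\vartheta\ge c$ there. Eq.~\ref{approx} gives $h(x)\ge cx-C$ at good points of $[0,\gamma L/4]$. These fill at least $9/10$ of every unit interval, and $h\ge-C$ elsewhere. Hence
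\[
\int_0^xh\,dt\ge cx^2-Cx\qquad(0\le x\le\gamma L/4).
\]
On $(\xi_j,\xi_{j+1})$, Lemma 1 gives $h'\le2+|Z^*-Z|\le C(1+|j|)$. With Eq.~\ref{ind}, this shows $h(x)\le C(1+|x|)$ throughout the range, so Lemma 2(a) applies.

For $4\le x=\alpha\ln(1/s)\le\gamma L/4$, choose a good $x'\in[x-1,x]$. Then
\[
K(s)\ge A(x')\ge\tfrac12Z(x-1)\ge cx^2-Cx.
\]
For bounded $x$, we use $K(s)\ge1$, which holds for $s\le1/B$. Both bounds of the theorem follow with $b=\epsilon\gamma^2/4$.
\end{proof}

\end{document}
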